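# Margin-adaptive $\ell_1$ oracle inequalities for convex losses with square-integrable subgradients

Claude

*Autonomous unpublished manuscript*

For which loss functions can an $\ell_1$ penalty adapt to an unknown margin? Theorem 4 of [1] gives an oracle inequality when the loss is a convex Lipschitz function of one linear combination of bounded base functions. We show that much less is needed. It suffices that the loss is convex in the parameter and that each coordinate of its subgradient has second moment at most a known $\sigma^2$.

Under a margin condition with unknown margin function $G$, we obtain $1+\delta$ times the approximation error, plus an estimation error $2\delta H(\mathrm{const}\cdot\sigma C\sqrt{L/n}/\delta)$, plus a small remainder. Here $H$ is the conjugate of $G$. The number $L$ is a single logarithm, which covers the dimension, the confidence level, the remainder and a bound on the $\ell_1$-norm of the oracle. The complexity $C$ is controlled by a restricted eigenvalue for every $G$, and by the compatibility constant when $G$ is a power greater than one.

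The estimator has to change. In this generality, $\ell_1$-penalized empirical risk minimization can have excess risk $1/2$ while our bound is of order $\log n/n$. Our estimator uses the penalty sequentially and reads each observation once.

We use the setting of [1]. The observations $X_1,\dots,X_n$ are i.i.d. with law $P$. Each element $f$ of a metric space $(\Lambda,d)$ has an integrable loss $\gamma_f$ and risk $R(f)=P\gamma_f$, and $f_0$ minimizes $R$. The model is $\{f_\alpha:\alpha\in A\}\subset\Lambda$, where $A\subset\mathbf R^m$ is nonempty, closed and convex. We do not assume that $f_\alpha$ is linear in $\alpha$. Write $\gamma_\alpha=\gamma_{f_\alpha}$, $R(\alpha)=R(f_\alpha)$, and
$$\mathcal E(\alpha)=R(\alpha)-R(f_0),\qquad F_\mu(\alpha)=R(\alpha)+\mu\|\alpha\|_1 .$$
The following two conditions are assumed throughout.

**Gradient condition.** For each $x$, the map $\alpha\mapsto\gamma_\alpha(x)$ is convex on $A$ and has a subgradient $\dot\gamma_\alpha(x)$, jointly measurable in $(\alpha,x)$. For a known $\sigma>0$,
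$$P\dot\gamma_{\alpha,k}^2\le\sigma^2,\qquad \alpha\in A,\ k=1,\dots,m .$$

**Margin condition.** For some $0<\beta\le1$ and some $G=\int_0^\cdot g(x)dx$, with $g$ nonnegative and nondecreasing,
$$\mathcal E(\alpha)\ge G(d^\beta(f_\alpha,f_0)),\qquad\alpha\in A .$$

A convex 1-Lipschitz function of $\sum_k\alpha_k\psi_k$ satisfies the gradient condition as soon as $P\psi_k^2\le\sigma^2$ for all $k$. A maximum of any finite number of affine functions of $\alpha$ with slopes in $[-1,1]^m$, as in structured prediction, satisfies it with $\sigma=1$.

Fix an integer $L$ with $2^L\ge 2m$, and assume $n\ge200L$. Put
$$N=\Big\lfloor \frac n{200L}\Big\rfloor,\qquad \tau=\frac{\sigma}{\sqrt N},\qquad \lambda_n=1400\,\tau\le 28000\,\sigma\sqrt{\frac Ln}.$$
We have not tried to optimize the constants.

**Unknown quantities.** The estimator uses none of the following.

- $H(y)=\sup_{x\ge0}\{xy-G(x)\}$. This equals $\int_0^yg^{-1}(x)dx$ when $g$ is a bijection of $[0,\infty)$.
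- $p$ is the smallest number in $[1,L]$ such that $H(ay)\le a^pH(y)$ for all $a\ge1$ and $y>0$. If there is none, $p=L$. For $G(x)=cx^\kappa$ with $\kappa>1$, one has $p\le\kappa/(\kappa-1)$.
- For $\alpha\in A$ with support $S$, let $\omega_1(v)=\sum_{k\in S}|v_k|$ and $\omega_2(v)=\sqrt{|S|}\,\|v\|_2$. For $j=1,2$, let $\Gamma_j(\alpha)$ be the smallest $\Gamma\ge 0$ (infinite if there is none) such that
$$\omega_j(v)\le\Gamma\, d^\beta(f_{\alpha+v},f_\alpha)\quad\text{whenever }\alpha+v\in A\text{ and }\|v\|_1\le4\omega_j(v).$$
Thus $\Gamma_1^2$ and $\Gamma_2^2$ are $|S|$ divided by a compatibility constant and by a restricted eigenvalue, respectively (see [5]).
- $C(\alpha)=\min\{\sqrt p\,\Gamma_1(\alpha),\ \Gamma_2(\alpha)\}$.

For Lipschitz functions of one linear predictor, the result of [1] has been developed in [12], [5], [3] and [8], the last of which allows heavy tails. Several linear predictors are treated in [13]. For a loss that is only componentwise Lipschitz, [13] requires $m\le n$ and pays a ratio of eigenvalues.

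General convex losses have been handled by restarted stochastic gradient methods; see [14] and, under sparsity, [2], [4] and [17]. The main procedures in the last three papers are tuned to a given sparsity and curvature. The closest result we know is [11, Theorem 3.4]. It adapts to the sparsity and to $G(x)=cx^\kappa$ with $\kappa\ge2$. It assumes bounded gradients and a margin in Euclidean distance, and its best rate requires sparse minimizers in the interior of an $\ell_1$-ball. Theorem 6 below allows every $G$, every closed convex $A$, misspecification with leading constant $1+\delta$, and gradients with only coordinatewise second moments.

Like the restart methods, we repeatedly halve a ball around the oracle. The difficulty is that there are of order $L$ halvings. Paying for the dimension and the confidence level at each of them would, for general $G$, turn $L$ into $L^2$. Lemmas 2 and 4 show that both prices need to be paid only once.

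Several ingredients are borrowed: penalized mirror descent (see [4]), thresholding between stages (see [11]), the influence function of [7], parallel restarts [18], and selection on held-out data (see [15]). The idea of repairing errors at later times comes from noisy binary search [9].

For $s\ge0$ define the norm $|v|_s=\max\{\|v\|_1,\sqrt s\,\|v\|_2\}$. Our first lemma is the usual cone argument, and it is the only place where the margin condition enters.

**Elementary lemma 1.** *Let $u\in A$ have support $S$, and let $0<\theta\le1/6$. Take either $s=0$ and $\Gamma=\Gamma_1(u)$, or $|S|\le s<2|S|$ and $\Gamma=\Gamma_2(u)$. Suppose $\Gamma<\infty$, and put $V(\mu)=2\theta H(3\mu\Gamma/\theta)$. Then for all $\mu>0$ and $y\in A$,*
$$(1-\theta)\mathcal E(y)+\frac\mu2|y-u|_s\le F_\mu(y)-F_\mu(u)+(1+\theta)\mathcal E(u)+V(\mu).$$

*Proof.* Let $v=y-u$, and let $\omega$ be $\omega_1(v)$ or $\omega_2(v)$, according to the case. Then
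$$\|y\|_1-\|u\|_1\ge\|v\|_1-2\omega,\qquad |v|_s\le\max\{\|v\|_1,2\omega\}.$$
So $\|y\|_1-\|u\|_1-|v|_s/2$ is nonnegative if $\|v\|_1>4\omega$, and at least $-3\omega$ otherwise. In both cases it is at least $-3\Gamma d^\beta(f_y,f_u)$. The triangle inequality for $d^\beta$, the definition of $H$ and the margin condition give
$$3\mu\Gamma d^\beta(f_y,f_u)\le\theta\mathcal E(y)+\theta\mathcal E(u)+V(\mu).\qquad\square$$

The next lemma says that the coordinates of $u$ overlooked by a good approximation cannot matter at many scales. We write $u_J$ for $u$ with the entries outside $J$ set to zero.

**Elementary lemma 2.** *Let $u$ have at most $s$ nonzero entries, where $s\ge1$. For $\rho>0$ define*
$$q(\rho)=\rho^{-1}\max\{\|u_J\|_1:\ \sqrt s\,\|u_J\|_2\le\rho\}.$$
*Then $q(\rho)\le1$ and $\sum_{i\ge0}q(2^{-i}\rho)^2\le38$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. Put $\rho_i=2^{-i}\rho$, $q_i=q(\rho_i)$ and $\Phi(x)=\sum_k|u_k|1\{|u_k|\le x\}$. Splitting the entries at level $x>0$ gives
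$$\rho_iq_i\le\Phi(x)+\rho_i^2/(sx).$$
If $q_i>0$, the choice $x_i=2\rho_i/(sq_i)$ yields $q_i^2\le4\Phi(x_i)/(sx_i)$.

Group these indices $i$ according to the integer $l$ with $2^{l-1}<x_i\le2^l$. Let $i_0$ be the first index of a group. Then $q_{i_0}^2\le8\Phi(2^l)/(s2^l)$, and the other members satisfy
$$q_i=2^{i_0-i}(x_{i_0}/x_i)\,q_{i_0}\le2^{1+i_0-i}q_{i_0}.$$
So the group contributes at most $\frac73q_{i_0}^2$. Since $\sum_{l\in\mathbf Z}2^{-l}\Phi(2^l)\le2s$, the total is at most $\frac73\cdot16<38$. $\square$

We now describe one halving. Let $\phi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$. This function is odd, and $e^{\phi(x)}\le1+x+x^2/2$ for all real $x$. Hence
$$\mathbf Ee^{\phi(\eta\xi)}\le1+\eta\,\mathbf E\xi+\eta^2\sigma^2/2\qquad\text{if }\mathbf E\xi^2\le\sigma^2.\tag{1}$$

**A run.** A run has a sparsity level $s$, a centre $c\in\mathbf R^m$, a radius $r>0$ and an integer length $\ell\ge1$. It uses $M=\ell N$ observations, here numbered $X_1,\dots,X_M$. Put $t_\ell=\min\{1,\sqrt{\ell/L}\}$. Define an origin $z$, a penalty level $\mu$, and one or two triples $(J_h,\rho_h,K_h)$ as follows.

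- If $s=0$, take $z=c$, $\mu=\lambda_n/t_\ell$, and the triple $(\{1,\dots,m\},3r,L)$.
- If $s\ge1$, let $J$ index the $\min(s,m)$ largest $|c_k|$. Take $z=c_J$, $\mu=\lambda_n$, and the triples $(J,6r,2)$ and $(\{1,\dots,m\},6rt_\ell,L)$.

Let $\pi=(\pi^h)$ consist of probability vectors $\pi^h$ on the sets $\{\pm\rho_he_k:k\in J_h\}$, where $e_k$ are the unit vectors. With KL the Kullback–Leibler divergence, put
$$y(\pi)=z+\sum_h\sum_\zeta\pi^h(\zeta)\zeta,\qquad \eta_h=\frac1\sigma\sqrt{\frac{K_h+10\ell}M},\qquad \mathcal K(\pi,\tilde\pi)=\sum_h\frac{\rho_h}{\eta_h}\mathrm{KL}(\pi^h,\tilde\pi^h).$$
Start with each $\tilde\pi_1^h$ uniform. For $j=1,\dots,M$ compute
$$\pi_j=\arg\min_{\pi:\,y(\pi)\in A}\{\mathcal K(\pi,\tilde\pi_j)+\mu\|y(\pi)\|_1\},\qquad y_j=y(\pi_j),$$
$$\tilde\pi_{j+1}^h(\zeta)\propto\pi_j^h(\zeta)\,e^{-\phi(\eta_h\xi_j^h(\zeta))},\qquad \xi_j^h(\zeta)=\langle\dot\gamma_{y_j}(X_j),\zeta\rangle/\rho_h .$$
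The output is the average of $y_1,\dots,y_M$. If no $\pi$ has $y(\pi)\in A$, the output is a fixed point of $A$.

**Lemma 3.** *Let $u\in A$ and $c$ be nonrandom, with $|c-u|_s\le3r$. If $s\ge1$, suppose also that $u$ has at most $s$ nonzero entries and that $\ell\ge Lq(6r)^2$. Then with probability at least $1-16^{-\ell}$, the output $y$ satisfies*
$$F_\mu(y)-F_\mu(u)\le\mu r/16 .$$

*Proof.* We first find $\pi_*$ with $y(\pi_*)=u$ and $\mathrm{KL}(\pi_*^h,\tilde\pi_1^h)\le K_h$. A vector $v$ supported on $J_h$ with $\|v\|_1\le\rho_h$ is the mean of the weights
$$\pi^h(\pm\rho_he_k)=\frac{(\pm v_k)_+}{\rho_h}+\frac{1-\|v\|_1/\rho_h}{2|J_h|}.$$
Their divergence from the uniform weights is at most $\log(2m)\le L$. This settles the case $s=0$.

If $s\ge1$, then $z$ is a best $s$-sparse approximation of $c$ in both $\ell_1$ and $\ell_2$. Therefore $|u-z|_s\le6r$. For $v=(u-z)_J$, the weights above have divergence at most
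$$\log(2|J|\,\|\pi^1\|_2^2)\le2\log(\sqrt2+1)<2 .$$
The remaining part of $u-z$ is $u_{J^c}$. It satisfies $\sqrt s\,\|u_{J^c}\|_2\le6r$, so $\|u_{J^c}\|_1\le6rq(6r)\le6rt_\ell$. It is thus represented by the second triple.

The derivative of the objective at $\pi_j$ in the direction of $\pi_*$ is nonnegative. The divergence contributes $\mathcal K(\pi_*,\tilde\pi_j)-\mathcal K(\pi_*,\pi_j)-\mathcal K(\pi_j,\tilde\pi_j)$ to this derivative, and the penalty contributes at most $\mu\|u\|_1-\mu\|y_j\|_1$. Hence
$$\mathcal K(\pi_*,\pi_j)\le\mathcal K(\pi_*,\tilde\pi_j)+\mu\|u\|_1-\mu\|y_j\|_1,\tag{2}$$
and by induction these divergences are finite. Moreover,
$$\mathrm{KL}(\pi_*^h,\tilde\pi_{j+1}^h)-\mathrm{KL}(\pi_*^h,\pi_j^h)=U_j^h+\tilde U_j^h,\tag{3}$$
where
$$U_j^h=\sum_\zeta\pi_*^h(\zeta)\phi(\eta_h\xi^h_j(\zeta)),\qquad \tilde U_j^h=\log\sum_\zeta\pi_j^h(\zeta)e^{-\phi(\eta_h\xi^h_j(\zeta))}.$$

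Let $\mathbf E_j$ denote expectation given $X_1,\dots,X_{j-1}$, and let $\bar\xi_j^h=\mathbf E_j\xi_j^h$. By (1), together with Jensen's inequality in the case of $U_j^h$,
$$\log\mathbf E_je^{U_j^h}\le\eta_h\sum_\zeta\pi_*^h(\zeta)\bar\xi_j^h(\zeta)+\frac{\eta_h^2\sigma^2}2,\qquad \log\mathbf E_je^{\tilde U_j^h}\le-\eta_h\sum_\zeta\pi_j^h(\zeta)\bar\xi_j^h(\zeta)+\frac{\eta_h^2\sigma^2}2 .$$
Apply Markov's inequality to the resulting exponential supermartingales, of which there are at most four. Outside an event of probability $4e^{-5\ell}\le16^{-\ell}$, we have for each $h$
$$\sum_j(U_j^h+\tilde U_j^h)\le\eta_h\sum_j\sum_\zeta(\pi_*^h-\pi_j^h)(\zeta)\,\bar\xi_j^h(\zeta)+M\eta_h^2\sigma^2+10\ell .$$
Telescoping (2) and (3) then gives
$$\sum_j\big\{\langle P\dot\gamma_{y_j},y_j-u\rangle+\mu\|y_j\|_1-\mu\|u\|_1\big\}\le\sum_h\rho_h\Big(\frac{K_h+10\ell}{\eta_h}+M\eta_h\sigma^2\Big).$$
By convexity,
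$$F_\mu(y)-F_\mu(u)\le2\tau\sum_h\rho_h\sqrt{10+K_h/\ell}.$$
The right side is at most $6\sqrt{11}\,\tau r/t_\ell$ if $s=0$, and at most $12(\sqrt{12}+\sqrt{11})\tau r<82\tau r$ if $s\ge1$. Both are below $\mu r/16$. $\square$

We do not know how long the run at each scale should be, and short runs will sometimes fail. We therefore try all time intervals. At each scale we trust the longest run whose centre is still close to the current centre.

**The candidates.** Split the first $BN$ observations into $B=100L$ blocks of size $N$. Let $T=4L$ and $r_i=2^{2L-i}$. For each $s\in\{0,1,2,4,\dots,2^L\}$, define centres $c_i(b)$, $0\le b\le B$, by induction on $i$. Start with $c_0(b)=0$. For $0\le i<T$:

- For $a<b$, let $y_i(a,b)$ be the output of the run with level $s$, centre $c_i(a)$ and radius $r_i$ on blocks $a+1,\dots,b$. Put $y_i(b,b)=c_i(b)$.
- Let $a_i(b)$ be the smallest $a\le b$ with $|c_i(a)-c_i(b)|_s\le2r_i$.
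- Set $c_{i+1}(b)=y_i(a_i(b),b)$.

The candidates are the outputs $y_i(a,b)$ with $a<b$, for all $i$ and $s$. They lie in $A$, and there are fewer than $2^{16}L^4\le2^{20L}$ of them. The centre $c_i(b)$ depends only on the first $b$ blocks, so all runs can be carried out in parallel in one pass.

**Lemma 4.** *Fix $s$, a vector $u$ with $|u|_s\le r_0$, a Borel set $\mathcal G\subset A$, an index $I<T$, and positive integers $\ell_0,\dots,\ell_I$ with sum at most $B/2$. Say that a run with radius $r_i$, $i\le I$, succeeds if its output $y$ lies in $\mathcal G$, or if $i<I$ and $|y-u|_s\le r_{i+1}$.*

*Suppose that, for each $i\le I$, every run with radius $r_i$, length $\ell\ge\ell_i$ and nonrandom centre $c$ with $|c-u|_s\le3r_i$ succeeds with probability at least $1-16^{-\ell}$. Then some candidate lies in $\mathcal G$ with probability at least $1-2^{T-B}$.*

*Proof.* Call $(i,b)$ accurate if $i\le I$ and $|c_i(b)-u|_s\le r_i$. Thus $(0,b)$ is always accurate, and $(I+1,b)$ never is.

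We construct a chain backwards in time. Put $b_1=B$, and choose $i_1$ such that $(i_1,b_1)$ is accurate and $(i_1+1,b_1)$ is not. Given such a pair $(i_j,b_j)$, put $a_j=a_{i_j}(b_j)$. Then
$$|c_{i_j}(a_j)-u|_s\le3r_{i_j}.\tag{4}$$
If $a_j=0$, stop. Otherwise put $b_{j+1}=a_j-1$. Two accurate centres at scale $i_j$ are within $2r_{i_j}$ of each other, so the minimality of $a_j$ shows that $(i_j,b_{j+1})$ is not accurate. We can therefore choose $i_{j+1}<i_j$ such that $(i_{j+1},b_{j+1})$ is accurate and $(i_{j+1}+1,b_{j+1})$ is not.

Suppose the chain has $k$ links. The intervals $(a_j,b_j]$ are disjoint and have total length $B-k+1$. Call a link long if $b_j-a_j\ge\ell_{i_j}$. Since the $i_j$ are distinct, the long links have total length at least
$$B-k+1-\sum_j(\ell_{i_j}-1)\ge B/2 .$$
The run of a long link has output $c_{i_j+1}(b_j)$, and $(i_j+1,b_j)$ is not accurate. So if no candidate lies in $\mathcal G$, every long link satisfies (4) and its run fails.

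For a fixed chain, successive conditioning on the earlier blocks bounds the probability of this by $16^{-B/2}$. A chain is determined by the sets $\{i_j\}\subset\{0,\dots,T-1\}$ and $\{a_j\}\setminus\{0\}\subset\{1,\dots,B\}$. The union bound gives $2^{T+B}16^{-B/2}=2^{T-B}$. $\square$

**The estimator.** Let $P'$ be the empirical distribution of the next $BN$ observations, and let $\eta=1/(\sigma\sqrt N)$. For distinct candidates $y,y'$ put
$$\Delta(y,y')=\frac{\|y-y'\|_1}\eta\,P'\phi\Big(\eta\,\frac{\gamma_y-\gamma_{y'}}{\|y-y'\|_1}\Big).$$
Choose numbers $\hat R(y)$ satisfying the linear inequalities
$$|\hat R(y)-\hat R(y')-\Delta(y,y')|\le\tau\|y-y'\|_1\quad\text{for all candidates }y\ne y'.\tag{5}$$
If there is no solution, take $\hat R=0$. Finally, let
$$\hat\alpha_n=\arg\min_{\text{candidates }y}\{\hat R(y)+4\tau\|y\|_1\}.$$

**Lemma 5.** *In the notation of Lemma 1, let $V_*\ge V(4\tau)$ and*
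$$\mathcal G=\{y\in A:\ (1-\theta)\mathcal E(y)+6\tau\|y-u\|_1\le(1+\theta)\mathcal E(u)+V_*\}.$$
*Outside an event of probability $2^{-30L}$, if some candidate lies in $\mathcal G$, then*
$$\mathcal E(\hat\alpha_n)\le(1+6\theta)\mathcal E(u)+3V_* .$$

*Proof.* Integrating the subgradient along a segment and applying Minkowski's inequality gives $P(\gamma_y-\gamma_{y'})^2\le\sigma^2\|y-y'\|_1^2$. Condition on the candidates. By (1), the probability that $\Delta(y,y')$ exceeds $R(y)-R(y')+\tau\|y-y'\|_1$ is at most
$$\exp\{-BN(\eta\tau-\eta^2\sigma^2/2)\}=e^{-50L}.$$
Since $\Delta$ is antisymmetric, $R$ itself solves (5) outside an event of probability $2^{40L}e^{-50L}\le2^{-30L}$. Then, for every candidate $y$,
$$F_{4\tau}(\hat\alpha_n)\le F_{4\tau}(y)+2\tau\|\hat\alpha_n-y\|_1,$$
and therefore
$$F_{4\tau}(\hat\alpha_n)-F_{4\tau}(u)\le\mathcal E(y)-\mathcal E(u)+6\tau\|y-u\|_1+2\tau\|\hat\alpha_n-u\|_1 .$$
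Take $y\in\mathcal G$ and apply Lemma 1 to $\hat\alpha_n$, with $\mu=4\tau$. This gives
$$(1-\theta)\mathcal E(\hat\alpha_n)\le\frac{(1+\theta)\mathcal E(u)+V_*}{1-\theta}+\theta\mathcal E(u)+V_* .$$
For $\theta\le1/6$ we have $(1+2\theta-\theta^2)/(1-\theta)^2\le1+6\theta$ and $(2-\theta)/(1-\theta)^2\le3$. $\square$

We can now state the main result. Define
$$\epsilon_n=\inf_{0<\delta\le1}\ \inf_{\alpha\in A,\ \|\alpha\|_1\le2^L}\Big\{(1+\delta)\mathcal E(\alpha)+2\delta H\Big(\frac{18\lambda_nC(\alpha)}\delta\Big)\Big\}+2^{-L}\lambda_n,$$
where points with $C(\alpha)=\infty$ are left out.

**Theorem 6.** *Assume the gradient condition and the margin condition. Let $2^L\ge2m$ and $n\ge200L$. The estimator $\hat\alpha_n$, which depends only on the data, the loss, $A$, $\sigma$ and $L$, satisfies*
$$R(f_{\hat\alpha_n})-R(f_0)\le\epsilon_n$$
*with probability at least $1-4^{-L}$.*

*Proof.* Since $\epsilon_n$ is nonrandom, it suffices to prove the bound for a fixed $\delta$ and a fixed $\alpha=u$ for which it is finite, and then pass to the limit along a minimizing sequence.

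Let $S$ be the support of $u$, and let $\theta=\delta/6$. If $\Gamma_2(u)<\sqrt p\,\Gamma_1(u)$, then $S$ is nonempty, and we let $s$ be the power of two with $|S|\le s<2|S|$. Otherwise we let $s=0$. In both cases $|u|_s\le2^{3L/2}\le r_0$. Take $V$ from Lemma 1, and take $\mathcal G$ from Lemma 5 with
$$V_*=\frac{2\delta}3H\Big(\frac{18\lambda_nC(u)}\delta\Big)+\frac{2^{-L}\lambda_n}3 .$$
As $2^{T-B}+2^{-30L}\le4^{-L}$, the theorem follows from Lemmas 4 and 5 once we verify the hypothesis of Lemma 4.

Consider a run with radius $r_i$ for which the conclusion of Lemma 3 holds. By Lemma 1, its output satisfies
$$(1-\theta)\mathcal E(y)+\frac\mu2|y-u|_s\le(1+\theta)\mathcal E(u)+V(\mu)+\frac{\mu r_i}{16}.$$
Since $\mu/4\ge6\tau$, this has two consequences.

(a) If $V(\mu)+\mu r_i/16\le V_*$, then $y\in\mathcal G$.

(b) If $V(\mu)-\mu r_i/16\le V_*$, then $y\in\mathcal G$ or $|y-u|_s\le r_{i+1}$. Indeed, $|y-u|_s>r_i/2$ implies $\frac\mu4|y-u|_s\ge\mu r_i/8$.

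We need the premise of (a) at $i=I$ and the premise of (b) at $i<I$. Note that
$$\sqrt L\,\lambda_nr_{T-1}/16\le2^{-L}\lambda_n/3.\tag{6}$$

*The case $s\ge1$.* Here $\mu=\lambda_n$ and $V_*=2V(\lambda_n)+2^{-L}\lambda_n/3$. Take
$$I=T-1,\qquad \ell_i=1+\lfloor Lq(6r_i)^2\rfloor .$$
Lemma 3 applies for $\ell\ge\ell_i$. The premise of (b) always holds, and that of (a) holds at $I$ by (6). Lemma 2 gives $\sum_i\ell_i\le4L+38L\le B/2$.

*The case $s=0$.* Put $\mu_1=\sqrt p\,\lambda_n$, so that $V_*=2V(\mu_1)+2^{-L}\lambda_n/3$. Let $I$ be the first index below $T$ with $\mu_1r_I/16\le V(\mu_1)$, and let $I=T-1$ if there is none. Take
$$\ell_I=\lceil L/p\rceil,\qquad \ell_{I-1-j}=\lceil(L/p)4^{-j/p}\rceil\quad(0\le j<I).$$
Since $1-4^{-1/p}\ge3/(4p)$, we have $\sum_i\ell_i\le T+L+4L/3\le B/2$.

For $\ell\ge\ell_I$ we have $\mu\le\mu_1$. So the premise of (a) holds at $I$, either by the choice of $I$ or by (6).

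For $i=I-1-j$ and $\ell\ge\ell_i$, we have $\mu\le2^{j/p}\mu_1$. If $\mu\le\mu_1$, which is always so when $p=L$, the premise of (b) is clear. Otherwise the definition of $p$ and the minimality of $I$ give
$$V(\mu)\le\Big(\frac\mu{\mu_1}\Big)^pV(\mu_1)\le\frac\mu{\mu_1}\,2^j\,\frac{\mu_1r_{I-1}}{16}=\frac{\mu r_i}{16},$$
and the premise of (b) holds again. $\square$

Let us compare this with Theorem 4 of [1]. There $f_\alpha=\sum_k\alpha_k\psi_k$ and $m\le n^D$, so we may take $L=\lceil D\log_2n\rceil+1$. The norm and eigenvalue conditions of [1], with weights $w_k$, imply $\sum_kv_k^2/w_k^2\le d^{2\beta}(f_{\alpha+v},f_\alpha)$. Hence
$$\Gamma_1^2(\alpha)\le\sum_{k\in S}w_k^2,\qquad\Gamma_2^2(\alpha)\le|S|\max_{k\le m}w_k^2 .$$
If the weights are comparable, or if $p$ is bounded, Theorem 6 therefore gives the bound of [1] up to constants, including the one inside $H$, for oracles with $\|\alpha\|_1\le n^D$. It does so without the linear structure, the Lipschitz condition, the two sup-norm conditions and the growth condition.

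For a general convex loss and a general $G$, we do not know whether $C$ can be replaced by $\Gamma_1$. For the losses of [1], one extra candidate achieves this and also removes the restriction on $\|\alpha\|_1$. The argument is the classical one (see [12]), and the procedure then needs more than one pass.

**Proposition 7.** *In Theorem 6, suppose that $\gamma_\alpha(x)$ is, for each $x$, a convex 1-Lipschitz function of $\sum_k\alpha_k\psi_k(x)$. Suppose that $P\psi_k^2\le\sigma^2$ and $\|\psi_k\|_\infty\le\sigma\sqrt N$ for all $k$. Let $P''$ be the empirical distribution of the first $BN$ observations. Add to the candidates a minimizer over $A$ of $P''\gamma_\alpha+\lambda_n\|\alpha\|_1$, if one exists.*

*Let $\epsilon_n'$ be defined as $\epsilon_n$, with $\Gamma_1$ in place of $C$ and with no restriction on $\|\alpha\|_1$. Then $\mathcal E(\hat\alpha_n)\le(1+2^{-L})\epsilon_n'$ with probability at least $1-4^{-L}$.*

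*Proof.* Fix $u$ and $\delta=6\theta$, and let $b\in(0,\infty)$ be the corresponding value of the expression defining $\epsilon_n'$. Put
$$Z(r)=\sup\{|(P''-P)(\gamma_y-\gamma_u)|:\ y\in A,\ \|y-u\|_1\le r\}.$$
We use the symmetrization and contraction inequalities [16, Lemma 6.3 and Theorem 4.12]. Inside the expectation of a convex increasing function, the first replaces a centred empirical sum by twice its Rademacher version. The second removes 1-Lipschitz maps vanishing at zero, at the price of another factor two. With Rademacher variables $\varepsilon_i$, and since $|\eta\psi_k|\le1$, we get
$$\mathbf E\exp\frac{\eta BNZ(r)}{4r}\le\mathbf E\exp\Big(\eta\max_k\Big|\sum_{i\le BN}\varepsilon_i\psi_k(X_i)\Big|\Big)\le2m\,e^{BN\eta^2\sigma^2}\le e^{101L}.$$
So $Z(r)\le8\tau r$, except with probability $e^{-99L}$. Apply this to $r=2^{-j}\bar r$ for $0\le j\le L$, where $\bar r=4b/\lambda_n$.

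Let $Q\subset A$ be the convex set on which the penalized empirical risk is at most its value at $u$. For $y\in Q$ with $\|y-u\|_1\le\bar r$, we obtain
$$F_{\lambda_n}(y)-F_{\lambda_n}(u)\le16\tau\|y-u\|_1+2^{-L}b/40 .$$
Lemma 1 with $s=0$ then gives
$$(1-\theta)\mathcal E(y)+684\tau\|y-u\|_1\le(1+\theta)\mathcal E(u)+V(\lambda_n)+2^{-L}b/40<1.1\,b.$$
As $684\tau\bar r>1.9b$, no point of $Q$ is at distance $\bar r$ from $u$. By convexity, all of $Q$ lies within that distance. Hence the minimizer exists, and it belongs to $\mathcal G$ with $V_*=V(\lambda_n)+2^{-L}b/40$. Lemma 5 finishes the proof, since $(L+1)e^{-99L}+2^{-30L}\le4^{-L}$. $\square$

In [1], $\|\psi_k\|_\infty\le\sqrt{n/\log n}$. Proposition 7 then applies with $\sigma^2$ of order $\max_kP\psi_k^2+D$. By Bernstein's inequality, a separate third of the sample estimates this quantity within a constant factor, with probability $1-O(n^{-2})$. So for closed $A$ and $n$ at least a constant multiple of $L$, the bound of [1] is recovered up to constants for all weights and all $G$, with a data-driven $\sigma$.

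Next we show that the estimator of [1] does not satisfy Theorem 6, even with bounded gradients and a quadratic margin. The construction adapts that of [10]; see also [6].

**Proposition 8.** *For every $n$, there is a problem with $m=48n^3$, $\|\dot\gamma_\alpha(x)\|_\infty\le5$, $\beta=1$ and $G(x)=x^2/2$, with the following properties. Some $\alpha\in A$ has $\|\alpha\|_1=1$, $\mathcal E(\alpha)=5/n$ and $C(\alpha)\le1$. Yet for every sample and every $\lambda$, the minimizer over $A$ of $n^{-1}\sum_i\gamma_\alpha(X_i)+\lambda\|\alpha\|_1$ has excess risk at least $1/2$.*

For large $n$, Theorem 6 with $L=\lceil\log_2(2m)\rceil$ gives excess risk $O(\log n/n)$ in this problem.

*Proof.* Let $P$ be uniform on $\{1,\dots,2n\}$. Let $k=24n^3$, and give $\mathbf R^k$ the inner product $(x,x')=k^{-1}\sum_jx_jx_j'$, with norm $\|\cdot\|$.

For each $J\subset\{1,\dots,2n\}$ with $|J|\le n$, choose $v^J\in\{\pm1\}^k$. Among the first $2n$ coordinates, those equal to $1$ are the ones in $J$. The other coordinates are chosen so that $|(v^J,v^{J'})|\le1/n$ for $J\ne J'$. Random signs achieve this with positive probability. Indeed, the first $2n$ coordinates contribute at most $1/(2n)$. By Hoeffding's inequality the others contribute more than $1/(2n)$ with probability at most $2e^{-3n}$, and there are at most $16^n/2$ pairs.

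Let $Q$ be the convex hull of $0$ and all the $v^J$. Let $Q_i$ be the convex hull of $0$ and the $v^J$ with $i\in J$. For $x\in Q$, the loss at the observation $i$ is
$$\mathrm{dist}^2(x,Q_i)+\frac1k\Big(\frac1{2n}\sum_{j\le2n}x_j-x_i\Big).$$
Its partial derivatives are bounded by $5/k$. Parametrize $Q$ by $\alpha=(\mathbf 1+x,\mathbf 1-x)/(2k)\in\mathbf R^m$. Then $x$ is $k$ times the difference of the two halves of $\alpha$, so the subgradient bound holds. Also $\|\alpha\|_1=1$ on $A$.

Let $\Lambda$ consist of $Q$, with the distance $\|x-x'\|$, and a further point $f_0$. This point has constant loss $-5/n$, and $d^2(x,f_0)=\|x\|^2+1/n$. At $x=0$, the excess risk is $5/n$ and $\Gamma_2\le1$.

Write $x=\sum_J\pi_Jv^J$ with $\pi_J\ge0$ and $\sum_J\pi_J\le1$. Near-orthogonality gives
$$\mathrm{dist}^2(x,Q_i)\ge\sum_{J\not\ni i}\pi_J^2-\frac4n,\qquad\|x\|^2\le\sum_J\pi_J^2+\frac1n .$$
The linear term of the loss has mean zero, and each $J$ omits at least half of the indices. Hence the excess risk of $x$ is at least
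$$\frac12\sum_J\pi_J^2+\frac1n\ge\frac12d^2(x,f_0).$$
This proves the margin condition, and it shows that each $v^J$ has excess risk at least $1/2$.

Now let $\hat J$ be the set of observed values. The empirical distance terms vanish at $v^{\hat J}$. In the empirical linear term, the coefficient of $x_j$, $j\le2n$, is negative for $j\in\hat J$ and positive otherwise. So $v^{\hat J}$ is the unique minimizer of the empirical risk over $Q$. The penalty is constant on $A$ and does not change the minimizer. $\square$

Finally, at the confidence level of Theorem 6, the argument of $H$ has the right order.

**Proposition 9.** *Let $g$ be an increasing bijection of $[0,\infty)$. Let $\sigma>0$, $1\le s\le m$, $L\ge2$ and $n\ge200L$. There are a loss, a set $A$ and two distributions, each satisfying the gradient and margin conditions and each having an $s$-sparse $f_0\in A$ with $C(f_0)\le\sqrt s$, such that the following holds. Every estimator with values in $A$ has, under one of the two distributions, excess risk at least*
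$$\tfrac12H\big(\sigma\sqrt{sL/(8n)}\big)$$
*with probability greater than $4^{-L}$.*

*Proof.* Put $\varepsilon=\sqrt{L/(8n)}$, $y=\sigma\varepsilon\sqrt s$ and $t_0=g^{-1}(y)/2$. Let $X\in\{\pm1\}$ have mean $\varepsilon$ or $-\varepsilon$, and let $\gamma_\alpha(X)=-\sigma X\sum_k\alpha_k$. Take
$$\Lambda=A=\{te:|t|\le t_0\},\qquad e=(e_1+\dots+e_s)/\sqrt s,$$
with the Euclidean distance and $\beta=1$.

Then $f_0=\pm t_0e$, $\Gamma_2(f_0)=\sqrt s$, and $\mathcal E(\alpha)=y\,d(\alpha,f_0)$. The margin condition holds because $g\le y$ on $[0,2t_0]$. At any point of $A$, the two excess risks add up to $yg^{-1}(y)\ge H(y)$. So the event that the first of them is below $H(y)/2$ defines a test, and an error of this test implies excess risk at least $H(y)/2$.

Any test between two laws with Kullback–Leibler divergence $K$ has an error probability of at least $e^{-K}/4$ [19, Theorem 2.2]. Here $K\le4n\varepsilon^2=L/2$, and $e^{-L/2}/4>4^{-L}$. $\square$
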